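# Truthful leader allocation in UAV formation pairs with private targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two selfish unmanned aerial vehicles (UAVs) leave a common point and may fly in a formation in which only the follower saves fuel. We ask how they can share the lead when each may lie about its target and break away at any time. We study deterministic protocols without payments that prescribe a polygonal route with finitely many leader switches, and that send the pair straight to the target when both reports agree. Exactly two such protocols are truthful. In each, a designated UAV heads straight for its target and the other follows for as long as it wishes. If the UAVs ignore gains of up to $\epsilon>0$, the lead can be shared, but only by switching often. Giving each UAV a fixed fraction of the lead on a flight of length $R\ge\epsilon$ to a common target takes $\Theta(R/\epsilon)$ switches, provided the fuel split on such flights does not depend on the heading. Without this symmetry, some heading needs $\Omega((R/\epsilon)^{1/7})$ switches. With public targets, one switch suffices. We also design an $\epsilon$-truthful protocol with equal savings, and show that no other equal savings are possible in the limit $\epsilon\to0$.

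*Key words:* formation flight, noncooperative agents, private information, strategyproofness, leader switching

## 1 Introduction

This paper asks whether two UAVs can take turns leading a formation when neither knows where the other is going. Richert and Cortés [2013] showed how to allocate the lead so that neither agent gains more than a tolerance $\epsilon$ by leaving early. Their algorithms take both targets as inputs. A target, however, may be known only to its owner. A UAV that declares a false one can pull the route its way, collect a turn in the wake, and leave. Our aim is to determine which leader allocations survive this possibility.

*Literature review.* Work on self-interested platoons uses payments to redistribute savings [Sun and Yin, 2019] or to auction the lead under private valuations [Sun and Yin, 2021]. Yedidsion et al. [2021] rotate the lead without payments, but assume that departure times are reported truthfully. Li and Chen [2026] treat private joining costs, with positions assigned after the vehicles commit. We know of no earlier result on leader allocation with private targets and free exit.

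In social choice, truthfulness and unanimity force dictatorship on rich preference domains [Gibbard, 1973, Satterthwaite, 1975, Zhou, 1991]. They do not when an agent's type is just a point in space [Border and Jordan, 1983], unless groups can also manipulate [Tang et al., 2020]. None of these results covers our setting, where types are points, deviations are individual, and leading acts as a currency.

Our menu functions are a form of the option sets of Barberà and Peleg [1990]. We analyze them by perturbed minimization, in the manner of Ekeland [1974] and Crandall and Lions [1983]. The prices in our protocol adapt the Potential Mechanism of Dobzinski and Ovadia [2017], which is a Vickrey–Clarke–Groves mechanism built on the potential of Hart and Mas-Colell [1989]. Excess charges are burned, as in [Hartline and Roughgarden, 2008].

*Statement of contributions.* We consider deterministic protocols for two identical UAVs, with no payments and no switching cost. The formation may steer. Protocols must be unanimous, meaning that UAVs with a common target fly straight to it together.

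Our main technical result concerns $\epsilon$-truthful protocols in which each UAV leads a fixed fraction of a flight of length $R$ to a common target. If the fuel split on common flights does not depend on the heading, the number of switches is at least a constant times $R/\epsilon$ (Theorem 4.1). Without this assumption we obtain the exponent $1/7$ on some heading (Corollary 4.2), which we do not claim to be sharp. For $\epsilon=0$ the symmetry is automatic, and we deduce that only two truthful protocols exist (Theorem 4.4). Neither ever switches the lead.

For $\epsilon>0$, we design the WEAVING ALGORITHM, which gives equal savings for all targets and matches the order $R/\epsilon$ (Theorem 5.1). It makes the formation zigzag on purpose. As $\epsilon\to0$, every $\epsilon$-truthful protocol with equal savings yields the same savings. It must also lengthen the route whenever these savings are positive and the targets are not collinear with the origin (Theorem 5.2).

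*Organization.* Section 2 sets up the problem, and Section 3 derives basic consequences of truthfulness. Section 4 proves the lower bounds and the characterization. Section 5 treats equal savings, and Section 6 concludes.

## 2 Problem setup

This section introduces plans, protocols, and the properties we require of them. UAVs $i$ and $j$ have rendezvoused at the origin of $\mathbb R^d$, $d\ge2$. Their targets are $p$ and $q$, respectively. We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $[0,x]$ for the segment from $0$ to $x$.

### 2.1 Formations and turns

We use the fuel model of Richert and Cortés [2013] with no-cost switching. Leading and flying alone cost $1$ per unit distance, and following costs $\gamma\in(0,1)$. Set $\mu=(1+\gamma)/2$.

A *plan* is a polygonal path $w:[0,T]\to\mathbb R^d$ from the origin, parametrized by arc length, together with a division of $[0,T]$ into finitely many intervals. These intervals, called *turns*, are led alternately by the two UAVs. The case $T=0$ is allowed. A plan with a straight path amounts to a heading and a vector of lead distances, as in the original model. The *breakaway point* is $y=w(T)$.

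Let $a(t)$ and $b(t)$ be the fuel used by $i$ and $j$ up to distance $t$. Each grows at rate $\gamma$ or $1$, and

$$a(t)+b(t)=(1+\gamma)t. \tag{1}$$

### 2.2 Protocols and cost-to-target functions

A *protocol* assigns a plan to every pair of reported targets in $\mathbb R^d\times\mathbb R^d$. No continuity is assumed. When needed, we show the reports as subscripts. After breaking away, the UAVs fly alone to their targets, so honest reports give the final costs

$$I(p,q)=a(T)+|y-p|,\qquad J(p,q)=b(T)+|y-q|.$$

The *savings* are $|p|-I$ and $|q|-J$. By (1),

$$I(p,q)+J(p,q)\ge(1+\gamma)|y|+|y-p|+|y-q|. \tag{2}$$

### 2.3 Problem statement

For $\epsilon\ge0$, a protocol is *$\epsilon$-truthful* if no UAV gains more than $\epsilon$ by making any report and leaving at any point. That is, for all $p,p',q,q'$ and all $t$ in the relevant plan,

$$\begin{aligned}I(p,q)&\le a_{p',q}(t)+|w_{p',q}(t)-p|+\epsilon,\\ J(p,q)&\le b_{p,q'}(t)+|w_{p,q'}(t)-q|+\epsilon.\end{aligned}\tag{3}$$

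With $p'=p$ and $q'=q$, this is the cooperation requirement of Richert and Cortés.

A protocol is *unanimous* if the path for $(z,z)$ is the segment $[0,z]$, for every $z$. We then set $G(z)=I(z,z)$ and $F(z)=J(z,z)$, so that

$$F(z)+G(z)=(1+\gamma)|z|. \tag{4}$$

A unanimous protocol is *$\epsilon$-isotropic up to $R$* if $|F(z)-F(z')|\le\epsilon$ whenever $|z|=|z'|\le R$. This condition involves only common targets. Our problem is to determine how unanimous $\epsilon$-truthful protocols can divide the lead.

**Remark 2.1 (The role of private headings).** If the targets are public and equal, every allocation along the segment ensures cooperation with $\epsilon=0$. One switch then realizes any split. If the targets are private but lie on a known ray, one can fix any allocation along that ray and stop at the nearer report. This rule is $0$-truthful. The obstructions below therefore come from lies about direction. •

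## 3 The structure of truthful protocols

This section collects the estimates used in the lower bounds. Throughout, the protocol is unanimous and $\epsilon$-truthful. Every statement also holds with the roles of $i$ and $j$ exchanged.

### 3.1 Properties of the menu functions

Given its partner's report, the least fuel with which each UAV can reach $x$ is

$$f_p(x)=\inf_{q',t}\{b_{p,q'}(t)+|w_{p,q'}(t)-x|\},\qquad g_q(x)=\inf_{p',t}\{a_{p',q}(t)+|w_{p',q}(t)-x|\}.$$

The definitions and (3) give the following properties.

- **(P1)** $f_p$ and $g_q$ are $1$-Lipschitz and lie between $\gamma|x|$ and $|x|$.
- **(P2)** Along the plan for $(p,q)$, $b(t)\ge f_p(w(t))$ and $a(t)\ge g_q(w(t))$.
- **(P3)** $f_p(q)\le J(p,q)\le f_p(q)+\epsilon$ and $g_q(p)\le I(p,q)\le g_q(p)+\epsilon$.

Since $i$ can copy its partner's report, we also have

$$I(p,x)\le G(x)+|x-p|+\epsilon. \tag{5}$$

We say that $p$ is *ahead of* $x\ne0$ if $(p-x)\cdot\hat x\ge\mu|p-x|$.

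**Lemma 3.1 (A partner ahead gives no discount).** *If $p$ is ahead of $x$, then $f_p(x)\ge F(x)-2\epsilon$.*

*Proof.* Write $p-x=|p-x|e$ with $|e|=1$ and $e\cdot\hat x\ge\mu$. The vector $\xi=(1+\gamma)\hat x-e$ satisfies $|\xi|^2=1+2(1+\gamma)(\mu-e\cdot\hat x)\le1$. By (2),

$$I(p,x)+J(p,x)\ge(1+\gamma)\hat x\cdot y+e\cdot(p-y)+\xi\cdot(x-y)=(1+\gamma)|x|+|p-x|.$$

Subtract (5), and use (4) and (P3). □

### 3.2 Properties of the common-target plans

Lemma 3.1 ties together the plans for different common targets.

**Lemma 3.2 (Common-target plans nearly agree).**

(i) *If $x\in[0,z]$, then $|b_{z,z}(|x|)-F(x)|\le2\epsilon$ and $|a_{z,z}(|x|)-G(x)|\le2\epsilon$.*

(ii) *If $\hat x\cdot\hat v>\mu$, then $|F(x)-F(v)|\le|x-v|+4\epsilon$, and likewise for $G$.*

*Proof.* In (i), we may assume $x\neq0$, so $z$ is ahead of $x$. By (P2) and Lemma 3.1, both $b_{z,z}(|x|)-F(x)$ and $a_{z,z}(|x|)-G(x)$ are at least $-2\epsilon$. They sum to zero by (1) and (4).

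For (ii), take $p$ on the ray through $v$, far enough out that $v\in[0,p]$ and $p$ is ahead of $x$. Then

$$F(x)-2\epsilon\le f_p(x)\le b_{p,p}(|v|)+|x-v|\le F(v)+|x-v|+2\epsilon.$$

Exchanging $x$ and $v$ completes the proof. □

**Proposition 3.3 (Exact truthfulness forces isotropy).** *If $\epsilon=0$, then $F(z)$ depends only on $|z|$.*

*Proof.* By Lemma 3.2(ii), $F$ and $G$ are locally $1$-Lipschitz away from $0$. They are thus differentiable almost everywhere, with gradients of norm at most $1$. At a point $x$ of differentiability, Lemma 3.2(i) shows that the radial derivative of $F$ is $1$ or $\gamma$. In the first case, $\nabla F(x)=\hat x$. In the second, $G$ has radial derivative $1$, so $\nabla G(x)=\hat x$ and, by (4), $\nabla F(x)=\gamma\hat x$.

Hence $\nabla F(x)\cdot\Omega x=0$ almost everywhere, for each skew-symmetric matrix $\Omega$. By Fubini's theorem, $t\mapsto F(e^{t\Omega}x)$ is constant for almost every $x$, and by continuity for every $x$. These rotations act transitively on spheres because $d\ge2$. □

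### 3.3 Comparison with a reference plan

Suppose now that the protocol is also $\epsilon$-isotropic up to $R$. Fix a unit vector $u$, and call the plan for $(Ru,Ru)$ the *reference plan*. Let $A$ and $B$ be the fuel functions of $i$ and $j$ in it.

For $s\le\min\{|v|,R\}$, Lemma 3.2(i) and isotropy give $|F(s\hat v)-B(s)|\le3\epsilon$ and $|b_{v,v}(s)-B(s)|\le5\epsilon$, and likewise for $i$. With (P2) and Lemma 3.1, we obtain

$$f_v(s\hat v)\le B(s)+5\epsilon,\qquad g_v(s\hat v)\le A(s)+5\epsilon, \tag{6}$$

$$g_q(x)\ge A(|x|)-5\epsilon\quad\text{if }|x|\le R\text{ and }q\text{ is ahead of }x. \tag{7}$$

A coarser lower bound holds wherever the partner's target lies.

**Lemma 3.4 (No partner gives a large discount).** *For all $p$, all $\eta\in(0,1)$, and $|x|\le R$,*

$$f_p(x)\ge(1-\eta)B(|x|)-9\epsilon/\eta.$$

*Proof.* Extend $B$ by a constant beyond $R$. By (P1), the function $f_p-(1-\eta)B(|\cdot|)$ has a minimizer $v\in\mathbb R^d$. Let $y$ be the breakaway point for $(p,v)$. By (P2) and (P3), $f_p(y)+|y-v|\le f_p(v)+\epsilon$. By minimality, $f_p(y)\ge f_p(v)-(1-\eta)|y-v|$. Therefore $|y-v|\le\epsilon/\eta$.

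Now (2) gives $I(p,v)+J(p,v)\ge(1+\gamma)|v|+|v-p|-2\epsilon/\eta$. With (5) and (P3), this yields $f_p(v)\ge F(v)-2\epsilon-2\epsilon/\eta$. Finally, $F(v)\ge b_{v,v}(\min\{|v|,R\})\ge B(|v|)-5\epsilon$. The minimum is thus at least $-9\epsilon/\eta$. □

## 4 Limits on sharing the lead

This section first bounds the number of switches for $\epsilon>0$. Letting $\epsilon\to0$ then identifies all exactly truthful protocols.

### 4.1 Number of leader switches under a positive tolerance

**Theorem 4.1 (Sharing the lead takes many switches).** *For every $\rho\in(0,1/2]$ there is $c=c(\gamma,\rho)>0$ with the following property. Let $\epsilon>0$, and let a unanimous protocol be $\epsilon$-truthful and $\epsilon$-isotropic up to $R$. Suppose each UAV leads for distance at least $\rho R$ in the plan for some common target at distance $R$. Then that plan has $N\ge cR/\epsilon$ switches.*

The idea is to touch $j$'s menu from below by a function with a small sideways slope, at a radius that follows a long stretch led by $j$. Truthfulness forces $j$ to reach the touching point by leading almost radially. A slight turn would then take $j$ sideways at almost no cost, which contradicts the slope.

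*Proof.* Rescale so that $R=1$, and take the given plan as the reference plan, with heading $u$. We choose constants in the following order:

1. $\kappa>0$, small in terms of $\gamma$ and $\rho$, and $\eta=\kappa\rho/32$;
2. $K$, large in terms of these;
3. $c>0$, small in terms of all the above.

Constants in $O(\epsilon)$ may depend on $\gamma,\rho,\kappa$, but not on $K$ or $c$. Put $\ell=K\epsilon$ and suppose that $N\epsilon<c$. Since $N\ge1$, both $\epsilon$ and $N\ell$ are as small as we wish.

*Step 1: choice of the targets.* Name the UAVs so that $i$ is the first to have led for distance $\rho/2$ in the reference plan, and let this happen at $r_0$. In $[r_0,1]$, UAV $j$ leads for a total distance $L\ge\rho/2$, in at most $N$ turns. The closed set

$$E=\{r\in[r_0+\ell,1]:\ j\text{ leads throughout }(r-\ell,r)\}$$

therefore has length at least $L-N\ell$.

Let $\psi$ be the continuous function on $[0,1]$ that equals $B$ on $[0,r_0]$, has slope $1+\kappa$ on $E$, and has slope $\gamma-2\eta>0$ elsewhere. Then $\psi'\le B'+\kappa$ almost everywhere, and

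$$\psi(1)-B(1)\ge\kappa\rho/2-2\eta-2N\ell.$$

Let $p=(2/\kappa)u$ and $f=f_p$, and fix a unit vector $n\perp u$. Let $x$ minimize

$$v\mapsto f(v)-\psi(|v|)-\eta\,n\cdot v \tag{8}$$

over the closed unit ball, and put $r=|x|$.

By (6), the value of (8) at $u$ is at most $-\kappa\rho/4$. Wherever $\psi(|v|)\le B(|v|)$, Lemma 3.4 shows that the value is at least $-2\eta-9\epsilon/\eta>-\kappa\rho/4$. Hence $\psi(r)>B(r)$, so $E$ meets $[0,r]$. Let $r'=\max(E\cap[0,r])$, and note that $r\ge r'\ge r_0+\ell$.

From now on, $a,b,w,T,y$ refer to the plan for $(p,x)$. Set $m=|x-y|$ and $T'=T+m$. Extend $w$ and $b$ to $[0,T']$ along $j$'s solo flight to $x$. By (P1)–(P3), $b(t)\ge f(w(t))$ and $b(T')\le f(x)+\epsilon$. Minimality of $x$ then gives

$$b(T')-b(t)\le\psi(r)-\psi(|w(t)|)+\eta(T'-t)+\epsilon\quad\text{whenever }|w(t)|\le1. \tag{9}$$

Apply (9) at the first $t_0$ with $|w(t_0)|=r'$. The left side is at least $\gamma(T'-t_0)$, while $\psi(r)-\psi(r')\le(\gamma-2\eta)(T'-t_0)$. Thus $r-r'\le T'-t_0\le\epsilon/\eta$. Since $r'\in E$, it follows that

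$$B(r-\ell)\le B(r)-\ell+\epsilon/\eta. \tag{10}$$

UAV $i$ can fly alone or report $x$. By (P1), (P3) and (6),

$$I(p,x)\le|p|+\epsilon,\qquad I(p,x)\le A(r)+|x-p|+6\epsilon. \tag{11}$$

*Step 2: the formation ends near $x$.* We show that $m=O(\epsilon)$. Suppose that $m>\epsilon/\eta$. Then $T<t_0$, so $s:=|y|<r$ and $m\le2$. Let $\lambda$ be the distance led by $i$ within $[s,r]$ in the reference plan. At $t=T$, (9) gives $m\le B(r)-B(s)+3\kappa m$, that is,

$$\big(m-(r-s)\big)+(1-\gamma)\lambda\le3\kappa m. \tag{12}$$

Both terms on the left are nonnegative. For small $\kappa$ we get $\lambda\le\rho/4$, so $i$ leads for at least $\rho/4$ within $[0,s]$. Hence $s\ge\rho/4$ and $A(s)\ge\gamma s+(1-\gamma)\rho/4$.

The identity $m^2=(r-s)^2+rs|\hat x-\hat y|^2$ and (12) give $rs|\hat x-\hat y|^2\le6\kappa m^2$. Consequently $|y-s\hat x|\le\sqrt{6\kappa}\,m$, and

$$(x-y)\cdot\hat y=r-s-\tfrac r2|\hat x-\hat y|^2\ge(1-3\kappa-24\kappa/\rho)m\ge\mu m.$$

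So $x$ is ahead of $y$, and (P2) and (7) yield

$$I(p,x)\ge A(s)+|y-p|-5\epsilon. \tag{13}$$

Put $\omega=u\cdot\hat x$ and $\nu=(1-\gamma)\rho/8$. We have $|y-p|\ge|p|-u\cdot y\ge|p|-s\omega-2\sqrt{6\kappa}$. Comparing (13) with the first bound in (11) gives

$$s(\omega-\gamma)\ge2\nu-2\sqrt{6\kappa}-6\epsilon\ge\nu,$$

so $\omega\ge\gamma+\nu$.

Next, the unit vector $e$ from $x$ to $p$ satisfies $|e-u|\le2|x|/|p|\le\kappa$. Therefore

$$|y-p|\ge|x-p|+e\cdot(x-y)\ge|x-p|+(r-s)\omega-(\kappa+\sqrt{6\kappa})m.$$

Compare (13) with the second bound in (11), using $A(r)-A(s)=\gamma(r-s)+(1-\gamma)\lambda$ and (12). The result is

$$\nu(1-3\kappa)m\le(4\kappa+\sqrt{6\kappa})m+11\epsilon.$$

For small $\kappa$, this gives $m=O(\epsilon)$.

Thus $m=O(\epsilon)$ in all cases, and the second bound in (11) implies

$$a(T)\le A(r)+O(\epsilon). \tag{14}$$

The first bound implies $\gamma|y|\le a(T)\le u\cdot y+\epsilon$. Since $r\ge\rho/2$ and $\epsilon$ is small, we conclude that $u\cdot\hat x\ge\gamma/2$.

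*Step 3: $j$ leads the last stretch almost radially.* Let $\sigma=\gamma\ell/4$, $t=T'-\sigma$, and $v=w(t)$. For large $K$ we have $0<t<T$. Write

$$x-v=(\sigma-D)\hat x+h,\qquad h\perp\hat x.$$

Since $|x-v|\le\sigma$, we have $D\ge0$ and $|h|^2\le2\sigma D$.

To bound $g_x(v)$ from below, consider the reports $(v,x)$, with breakaway point $y'$. By (2),

$$\begin{aligned}I(v,x)+J(v,x)&\ge(1+\gamma)\hat x\cdot y'+\gamma\hat x\cdot(v-y')+\hat x\cdot(x-y')\\&=(1+\gamma)r-\gamma(\sigma-D).\end{aligned}\tag{15}$$

Because $\hat x\cdot\hat v\ge0$, we have $|\hat x-\hat v|^2\le2|h|^2/|v|^2$. Also $|v|^2\ge(r-\sigma)^2\ge r(r-\ell)$. Hence

$$|x-(r-\ell)\hat v|^2=\ell^2+r(r-\ell)|\hat x-\hat v|^2\le\ell^2+2|h|^2\le(\ell+\gamma D/2)^2.$$

Together with (P1), (P3), (6) and (10), this gives

$$J(v,x)\le f_v((r-\ell)\hat v)+\ell+\gamma D/2+\epsilon\le B(r)+\gamma D/2+O(\epsilon).$$

Subtracting this from (15) and using (P2) and (P3), we find

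$$a(t)\ge g_x(v)\ge A(r)-\gamma\sigma+\gamma D/2-O(\epsilon).$$

With (14), it follows that

$$\gamma(\sigma-m)\le a(T)-a(t)\le\gamma\sigma-\gamma D/2+O(\epsilon).$$

So $D=O(\epsilon)$ and, by (1), $b(T)-b(t)\ge\sigma-O(\epsilon)$. Therefore

$$f(v)\le b(t)\le f(x)-\sigma+O(\epsilon). \tag{16}$$

*Step 4: a sideways move.* Let $\tau$ be the unit vector along the component of $n$ orthogonal to $\hat x$. Since $n\perp u$, we have $n\cdot\tau\ge u\cdot\hat x\ge\gamma/2$. Put $\delta=\eta\gamma\sigma/8$ and

$$x'=r\big(\cos(\delta/r)\,\hat x+\sin(\delta/r)\,\tau\big).$$

Then $|x'|=r$, $|x'-x|\le\delta$, and $|x'-x-\delta\tau|\le\delta^2/(2r)\le\delta^2/\sigma$. Minimality of $x$ in (8) gives

$$f(x')\ge f(x)+\eta\gamma\delta/2-\delta^2/\sigma.$$

On the other hand, $\sigma-D\ge0$ for large $K$, and $\hat x\cdot(x'-x)\le0$. Hence

$$|x'-v|^2\le\sigma^2+2|h|\delta+\delta^2\le\sigma^2+2\sigma D+2\delta^2,$$

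so $|x'-v|\le\sigma+D+\delta^2/\sigma$. By (P1) and (16), $f(x')\le f(x)+\delta^2/\sigma+O(\epsilon)$. The two bounds on $f(x')$ give

$$\frac{\eta^2\gamma^3}{128}K\epsilon=\frac{\eta\gamma\delta}2-\frac{2\delta^2}\sigma\le O(\epsilon).$$

The constant on the right does not depend on $K$, so this fails for large $K$. □

Without isotropy, the number of switches still grows polynomially.

**Corollary 4.2 (Protocols that depend on the heading).** *Let $\epsilon>0$, and let a protocol be unanimous and $\epsilon$-truthful. Suppose all its plans for common targets at distance $R$ have at most $N$ switches, and that in one of them each UAV leads for at least $\rho R>0$. Then $N\ge c'(R/\epsilon)^{1/7}$, where $c'>0$ depends only on $\gamma$ and $\rho$.*

*Proof.* Rescale so that $R=1$, put $\delta=(N\epsilon)^{1/3}$, and let $\delta_0,C$ be as in Lemma A.1. If $\delta>\delta_0$, then $N^7\epsilon>\delta_0^3$. Otherwise, the protocol is $\epsilon'$-truthful and $\epsilon'$-isotropic up to $1$, where $\epsilon'=C\sqrt\delta\ge\epsilon$. Theorem 4.1 then gives $CN(N\epsilon)^{1/6}\ge c$. □

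**Remark 4.3 (Costly switching).** Suppose each switch adds at most $k$ to each UAV's fuel. If a unanimous protocol never uses more than $N$ switches and is $\epsilon$-truthful with these costs, then it is $(\epsilon+Nk)$-truthful without them. By Corollary 4.2, the smaller of the two fractions of lead on common flights tends to zero as the flight length grows. •

### 4.2 Truthful protocols under zero tolerance

In the HITCHHIKING PROTOCOL with leader $i$, UAV $i$ leads straight to the minimizer of $\gamma|v|+|v-q|$ over $v\in[0,p]$, and the formation ends there. The minimizer is unique, since on $[0,p]$ this function is either strictly convex or convex and piecewise linear with nonzero slopes. The version with leader $j$ is symmetric.

**Theorem 4.4 (Only hitchhiking is truthful).** *The two* HITCHHIKING PROTOCOLS *are the only unanimous $0$-truthful protocols.*

*Proof.* The protocol with leader $i$ is unanimous because $\gamma<1$. UAV $i$ never follows, so no deviation costs it less than $|p|$. Any deviation costs $j$ the amount $\gamma|v|+|v-q|$ for some $v\in[0,p]$. So the protocol is $0$-truthful.

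Conversely, take any unanimous $0$-truthful protocol. By Proposition 3.3, it is $\epsilon$-truthful and $\epsilon$-isotropic up to $R$ for all $\epsilon,R>0$. If both UAVs led in some common-target plan, Theorem 4.1 would give that plan more than any finite number of switches. Each such plan thus has a single leader. By Lemma 3.2(i) and isotropy, the leader is the same for all common targets, say $i$.

Then $A(s)=s$ in every reference plan. Lemma 3.4, applied to $i$ with $\epsilon=0$ and $\eta\to0$, gives $g_q(x)\ge|x|$ for all $q$ and $x$. In the plan for any $(p,q)$,

$$|y|+|y-p|\le a(T)+|y-p|=I(p,q)\le|p|,$$

so $y\in[0,p]$. Since $j$ may report $p$ and leave anywhere on $[0,p]$,

$$J(p,q)\le\min_{v\in[0,p]}\{\gamma|v|+|v-q|\}\le\gamma|y|+|y-q|\le b(T)+|y-q|=J(p,q).$$

Equality holds throughout. Thus $y$ is the minimizer and $b(T)=\gamma|y|$, which means that the path is straight and $j$ follows all the way. □

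Perfectly selfish UAVs with private targets can therefore fly together. Under a unanimous protocol, however, one of them never saves any fuel, and which one is fixed before the targets are reported.

## 5 Equal savings under a positive tolerance

This section shows that every $\epsilon>0$ permits equal savings, and then determines what those savings must be.

### 5.1 The weaving algorithm

Let $\Delta_p(v)=|v|+|v-p|-|p|$ be the detour incurred by passing through $v$ on the way to $p$. Define

$$\pi_p(v)=\mu|v|+\Delta_p(v),\qquad H_{p,q}(v)=(1+\mu)|v|+|v-p|+|v-q|,$$

and $S(p,q)=|p|+|q|-\min H_{p,q}$. We charge $i$ the amount $\pi_q(v)$ for reaching $v$, and we charge $j$ the amount $\pi_p(v)$. Each thus pays half the fuel of a straight formation, plus its partner's detour. The coefficient $1+\mu$ is the Hart–Mas-Colell potential of a unit of formation flight. The identities

$$\pi_q(v)+|v-p|=H_{p,q}(v)-|q|,\qquad\pi_p(v)+|v-q|=H_{p,q}(v)-|p| \tag{17}$$

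show that both UAVs want the same breakaway point. Algorithm 1 collects these charges in fuel as the flight proceeds.

> **Algorithm 1.** The WEAVING ALGORITHM
>
> **Input:** reports $p,q$ and tolerance $\epsilon>0$.
>
> 1. Choose a minimizer $y$ of $H_{p,q}$. If $y=0$, the UAVs fly alone.
> 2. Set $M=\lceil2|y|/\epsilon\rceil$ and $y_k=(k/M)y$.
> 3. For $k=1,\dots,M$, let $\alpha=\pi_q(y_k)-\pi_q(y_{k-1})$ and $\beta=\pi_p(y_k)-\pi_p(y_{k-1})$. Fly from $y_{k-1}$ to $y_k$ along two straight segments. UAV $i$ leads the first, of length $\lambda=(\alpha-\gamma\beta)/(1-\gamma^2)$. UAV $j$ leads the second, of length $\lambda'=(\beta-\gamma\alpha)/(1-\gamma^2)$.

**Theorem 5.1 (Correctness and performance).** *For every $\epsilon>0$, the* WEAVING ALGORITHM *defines a unanimous $\epsilon$-truthful protocol in which each UAV saves exactly $S(p,q)$. Its total fuel exceeds that of any other plan by at most $2|p-q|$. For a common target at distance $R$, each UAV leads for distance $R/2$, and there are at most $4R/\epsilon+1$ switches.*

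*Proof.* Let $\sigma=|y|/M\le\epsilon/2$. Along $[0,y]$, the convex function

$$H_{p,q}(v)=|p|+|q|-(1-\mu)|v|+\Delta_p(v)+\Delta_q(v)$$

is nonincreasing, while $\Delta_p$ and $\Delta_q$ are nondecreasing. Hence $\alpha,\beta\in[\mu\sigma,\sigma]$, and

$$\sigma\le\lambda+\lambda'=\frac{\alpha+\beta}{1+\gamma}\le2\sigma,\qquad|\lambda-\lambda'|=\frac{|\alpha-\beta|}{1-\gamma}\le\frac\sigma2.$$

So $\lambda,\lambda'>0$, and a possibly degenerate triangle with sides $\sigma,\lambda,\lambda'$ exists. The plan is thus well defined.

Since $\lambda+\gamma\lambda'=\alpha$ and $\gamma\lambda+\lambda'=\beta$, the UAVs reach $y_k$ having used exactly $\pi_q(y_k)$ and $\pi_p(y_k)$. By (17), each saves $S(p,q)$.

Suppose $i$ makes any report and leaves at any point. Let $v$ be the last waypoint it passed, which lies within distance $\epsilon$. Its cost is at least $\pi_q(v)+|v-p|-\epsilon$, which by (17) is at least $I(p,q)-\epsilon$. The same holds for $j$.

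If $p=q=z$, then $H_{z,z}(v)\ge(1+\mu)|z|+(1-\mu)|v-z|$, so $y=z$. The detours vanish and $\lambda=\lambda'=\sigma/2$. The path is straight and has $2M-1$ switches.

Finally, let $|p|\le|q|$. By (2), every plan costs at least $|q|+\gamma|p|$ in total, so it saves at most $(1-\gamma)|p|$. Evaluating $H_{p,q}$ at $p$ gives $2S(p,q)\ge(1-\gamma)|p|-2|p-q|$. □

In particular, the order $R/\epsilon$ in Theorem 4.1 is sharp for $R\ge\epsilon$.

As an example, take the data of Richert and Cortés: $\gamma=0.5$, $p=(100,10)$, $q=(90,-20)$. The best plan with no incentive constraints saves about $29.7$ in total. Hitchhiking behind $i$ saves about $23.4$, all of it for $j$. Weaving saves each UAV about $11.4$.

### 5.2 Uniqueness of equal savings

The extra distance flown by the WEAVING ALGORITHM is not a defect of its design.

**Theorem 5.2 (Equal savings are determined and require a longer route).** *Let $\epsilon>0$, and let a unanimous $\epsilon$-truthful protocol give both UAVs the same saving $\tilde S(p,q)$ for all $p,q$. Then*

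$$S(p,q)-2\epsilon\le\tilde S(p,q)\le S(p,q)+7\sqrt{\epsilon(|p|+|q|)}. \tag{18}$$

*Moreover, let $p,q$ be linearly independent with $S(p,q)>0$. There are $\delta,\epsilon_0>0$, depending only on $\gamma,p,q$, such that if $\epsilon\le\epsilon_0$, the plan for $(p,q)$ has $T\ge|y|+\delta$.*

*Proof.* Put $U(p,q)=J(p,q)+|p|=I(p,q)+|q|$, so that $\tilde S=|p|+|q|-U$. By (4), $U(z,z)=(1+\mu)|z|$. By (3), moving one argument of $U$ by a distance $s$ changes $U$ by at most $s+\epsilon$. Moving both arguments to a minimizer of $H_{p,q}$ gives $U(p,q)\le\min H_{p,q}+2\epsilon$. This is the lower bound in (18).

For the upper bound, fix $\eta\in(0,1)$. Choose $(p',q')$ within $\epsilon$ of the infimum of

$$\Xi(p',q')=U(p',q')+(1-\eta)(|p'-p|+|q'-q|),$$

and let $y'$ be the breakaway point for $(p',q')$. By (3), $J(p',y')\le J(p',q')-|y'-q'|+\epsilon$. Hence $\Xi(p',y')\le\Xi(p',q')-\eta|y'-q'|+\epsilon$, which forces $|y'-q'|\le2\epsilon/\eta$. Likewise $|y'-p'|\le2\epsilon/\eta$. Comparing $\Xi(p',q')$ with $\Xi(y',y')$ gives

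$$U(p,q)\ge\Xi(p',q')-\epsilon\ge\Xi(y',y')-8\epsilon/\eta-3\epsilon\ge(1-\eta)\min H_{p,q}-11\epsilon/\eta.$$

With $\Lambda=|p|+|q|\ge\min H_{p,q}$, we get $\tilde S\le S+\eta\Lambda+11\epsilon/\eta$. If $\Lambda>11\epsilon$, take $\eta=\sqrt{11\epsilon/\Lambda}$. Otherwise, use $\tilde S\le\Lambda\le\sqrt{11\epsilon\Lambda}$. This proves (18).

For the last claim, consider the plan for $(p,q)$. The bound $J(p,q)\ge\gamma|y|+|y-q|$ gives $\gamma|y|\le|q|+\epsilon$ and $(1-\gamma)|y|\ge S(p,q)-2\epsilon$. For small $\epsilon$, the point $y$ thus lies in a fixed compact set that excludes $0$. On this set, $\Delta_p+\Delta_q$ has a positive minimum, because it vanishes only on $[0,p]\cap[0,q]=\{0\}$.

Apply (18) to the targets $(p,y)$. With (3) and (17), and since $\Delta_p$ is nonnegative and $2$-Lipschitz,

$$b(T)\ge J(p,y)-\epsilon\ge\min_v\{\pi_p(v)+|v-y|\}-O(\sqrt\epsilon)\ge\mu|y|+\tfrac{1-\mu}2\Delta_p(y)-O(\sqrt\epsilon).$$

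Adding the analogous bound for $a(T)$ and using (1),

$$(1+\gamma)(T-|y|)\ge\tfrac{1-\mu}2\big(\Delta_p(y)+\Delta_q(y)\big)-O(\sqrt\epsilon).$$

The constants depend only on $\gamma,p,q$, and the claim follows. □

## 6 Conclusions

We have studied deterministic, unanimous leader allocation for two UAVs with private targets. With zero tolerance, one designated UAV must always lead. With a positive tolerance, the lead can be shared, and under isotropy a fixed share takes a number of switches proportional to the flight length. Equal savings are essentially unique and, for small tolerances, generally require the formation to burn extra fuel.

We do not know whether the linear bound holds without isotropy. A coin toss between the two hitchhiking protocols treats the UAVs symmetrically, and a classification of randomized protocols is also open, as is the case of larger formations.

## A Appendix

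The following quantitative form of Proposition 3.3 is used in Corollary 4.2.

**Lemma A.1 (Few switches force approximate isotropy).** *There are $\delta_0\in(0,1)$ and $C\ge1$, depending only on $\gamma$, with the following property. Let $\epsilon>0$, and let a unanimous $\epsilon$-truthful protocol use at most $N\ge1$ switches for every common target at distance $1$. If $\delta=(N\epsilon)^{1/3}\le\delta_0$, then the protocol is $C\sqrt\delta$-isotropic up to $1$.*

*Proof.* Put $\ell=\delta/N$ and $h=\delta^2/N$, so that $h^2/\ell=\epsilon=\delta h$. For a unit vector $v$, write $b_v=b_{v,v}$. Take unit vectors $v,v'$ with $|v-v'|\le h$. If $\delta_0$ is small, then $v\cdot v'>\mu$, and Lemma 3.2 gives

$$|b_{v'}(r)-b_v(s)|\le|rv'-sv|+8\epsilon,\qquad r,s\in[0,1]. \tag{A.1}$$

In particular, $D(r)=b_{v'}(r)-b_v(r)$ satisfies $|D|=O(h)$.

Suppose $[r-\ell,r+\ell]$ lies within one turn of $j$ in the plan for $(v,v)$. Then $b_v(r\pm\ell)=b_v(r)\pm\ell$, while $|rv'-(r\pm\ell)v|\le\ell+h^2/(2\ell)$. Applying (A.1) with $s=r\pm\ell$ gives $|D(r)|=O(\delta h)$. Within a turn of $i$, the same argument applies to $i$'s fuel functions, whose difference is $-D$. The remaining radii have total length at most $2(N+1)\ell=O(\delta)$. Hence $\int_0^1|D|=O(\delta h)$.

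Any two unit vectors are joined by $O(1/h)$ such steps, so $\int_0^1|b_{v'}-b_v|=O(\delta)$ for all unit vectors $v,v'$. The integrand is $1$-Lipschitz and at most $1$, so its maximum is $O(\sqrt\delta)$. Lemma 3.2(i) transfers this bound to $F$. □
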